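# Exact k-Center Clustering of Gaussian-Perturbed Points in High Dimensions Using Core-Sets

Claude

*Autonomous unpublished manuscript*

We study the exact Euclidean $k$-center problem for $n$ arbitrary points of the unit ball of $\mathbb R^d$, after each coordinate has received independent Gaussian noise of standard deviation $\sigma$. For $1/d\le\sigma\le1/\sqrt d$, $k\le 1/(2\sigma)$ and $\ln(nd)\le d$, we find an optimal clustering with high probability in time $2^{\tilde O(k/\sigma)}$, where $\tilde O$ hides powers of $\log(nd)$. For noise vectors of constant length this is $2^{\tilde O(k\sqrt d)}$, compared with the worst-case bound $n^{O(kd)}$. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to logarithmic factors when $k\ge2$ and $1/\sigma$ grow as fixed powers of $d$, with $k=o(1/\sigma)$, and $n$ is polynomial in $d$. The algorithm rests on a core-set theorem with no approximation error. We also determine the asymptotic size of the smallest $\epsilon$-core-set, as $\epsilon\to0$, for $d\le n\le d^{O(1)}$ points with independent, identically distributed sub-exponential coordinates (for cube vertices, when $\epsilon\ge d^{-1+\Omega(1)}$).

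Categories and Subject Descriptors: F.2.2 [**Analysis of algorithms and problem complexity**]: Nonnumerical Algorithms and Problems

Additional Key Words and Phrases: Core-sets, $k$-center, minimum enclosing ball, smoothed analysis

## 1. INTRODUCTION

The Euclidean *$k$-center* problem asks for $k$ balls that cover a set $S$ of $n$ points in $\mathbb R^d$ and whose largest radius is as small as possible. The case $k=1$ is the *minimum enclosing ball* (MEB) problem. An exact ball may depend on $d+1$ points, which leads to exact algorithms with running time $n^{O(kd)}$. A $(1+\epsilon)$-approximate ball depends only on a core-set of $O(1/\epsilon)$ points, which leads to approximation in time $2^{O((k/\epsilon)\log k)}nd$ [6; 17].

Kumar, Mitchell and Yıldırım [17] observed that the core-sets in their experiments were smaller than both $1/\epsilon$ and $d+1$. They asked for the tightest bounds for various input distributions when $d<1/\epsilon$.

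In this paper, we show that Gaussian noise of standard deviation $\sigma$ produces this effect on every input, and that $\sigma$ then takes over the role of $\epsilon$. Under assumption (2) below, the following hold with high probability.

- The MEB has an *exact* core-set of size $\tilde O(1/\sigma)$. More generally, in every cover of $S$ by $k$ balls centered in its convex hull, all but $\tilde O(k/\sigma)$ points are interior to some ball (Theorem 1).
- The $k$-center problem can be solved *exactly* in time $2^{\tilde O(k/\sigma)}$, and the algorithm knows when it has succeeded. The same holds for any nondecreasing function of the radii, such as their sum (Theorem 2).

For $k\ge2$, we prove a conditional lower bound with exponent $k/(\sigma\sqrt{\log d})$ (Theorem 3). For example, with polynomially many points and $\sigma=1/\sqrt d$, the smoothed complexity of exact 2-center is $2^{\tilde\Theta(\sqrt d)}$ under the randomized Exponential Time Hypothesis (ETH). Finally, Theorem 4 answers the question of [17], with the leading constant, for the four distributions tested there, in the range of $n$ and $\epsilon$ given in the abstract.

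*Preliminaries.* We write $B_{c,r}$ for the closed ball with center $c$ and radius $r$, and $\operatorname{rad}(T)$ for the radius of $\mathrm{MEB}(T)$, with $\operatorname{rad}(\emptyset)=0$. A set $X\subseteq S$ with $\mathrm{MEB}(X)=B_{c,r}$ is an *$\epsilon$-core-set* if $S\subset B_{c,(1+\epsilon)r}$. It is *exact* if $\epsilon=0$. By the standard duality for the MEB,

$$\operatorname{rad}(T)^2=\max_\lambda\sum_i\lambda_i\Big\|p_i-\sum_l\lambda_lp_l\Big\|^2=\max_\lambda\frac12\sum_{i,l}\lambda_i\lambda_l\|p_i-p_l\|^2,\tag{1}$$

where $\lambda$ ranges over probability vectors on $T$. A maximizer is supported on the boundary of $\mathrm{MEB}(T)$, and its mean is the center. Thus the boundary points form an exact core-set.

We use the smoothed model of Spielman and Teng [24]. The input is $S=\{p_1,\dots,p_n\}$ with $n\ge2$ and $p_i=a_i+\sigma g_i$. The points $a_i\in B_{0,1}$ are arbitrary and unknown, and the $g_i$ are independent standard Gaussian vectors. Except in Section 6, we assume

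$$\frac1d\le\sigma\le\frac1{\sqrt d},\qquad 1\le k\le\frac1{2\sigma},\qquad L:=\ln(nd)\le d.\tag{2}$$

Larger values of $\sigma$ reduce to $\sigma=1/\sqrt d$ by scaling. We put $\nu=\sigma\sqrt d$, the typical length of a noise vector. By (2), we have $k\le d/2$, $1/\sqrt d\le\nu\le1$ and $\nu^2\ge\sigma$.

If $g$ is a standard Gaussian vector in dimension $d'\le d$ and $b$ is fixed, then each of the inequalities

$$\big|\,\|g\|^2-d'\,\big|\le10\sqrt{dL},\qquad|\langle g,b\rangle|\le3\sqrt L\,\|b\|\tag{3}$$

fails with probability at most $2e^{-3L}$ (see [18] for the first). The first implies $\|g\|\le\sqrt{11d}$. Hence $S\subset B_{0,5}$ except with probability $2ne^{-3L}$.

A *$k$-cover* of $S$ is a list of $k$ balls whose union contains $S$, with centers in $\operatorname{conv}(S)$ and radii at most the diameter of $S$. Running times are for the real RAM with square roots. Remark 1 treats the bit model.

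*Related work.* Core-sets for the MEB and for $k$-center are due to Bădoiu, Har-Peled and Indyk [8]. The size $O(1/\epsilon)$ was obtained in [6; 17], and $\lceil1/\epsilon\rceil$ is optimal in the worst case [7]. These results do not directly give ours. A $(1+\epsilon)$-approximation locates a center only to within about $\sqrt\epsilon$. Reaching the scale of the noise in this way requires $\epsilon\approx\sigma^2\le1/d$, and then the exponent is again at least $kd$.

Agarwal and Procopiuc [2] solve $k$-center exactly in time $n^{O(dk^{1-1/d})}$. Megiddo [20] proved that 2-center is NP-hard in unbounded dimension, and Cabello et al. [12] ruled out time $n^{o(d)}$ under ETH. See [11] for recent lower bounds. Our reduction follows Megiddo in storing a truth assignment in the coordinates of a center.

Beyond the worst case, Balcan et al. [9] solve $k$-center on instances whose optimum is stable under perturbation. We make no stability assumption. The smoothed analysis of $k$-means [5] concerns a local search method. Beier and Vöcking [10] convert pseudo-polynomial algorithms into exact algorithms for perturbed binary optimization problems, which is similar in spirit to our result. Henze and Klatt [14] study the number of points supporting the MEB of a spherically symmetric sample in fixed dimension. We know of no earlier algorithm for exact $k$-center, $k\ge2$, whose smoothed running time is subexponential in $d$.

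Our proof combines Maurey's sampling argument [23] with Novikoff's perceptron bound [22]. Zhang [25] used arguments of both kinds to bound covering numbers. The union bound in Lemma 3 is the sample compression argument of Littlestone and Warmuth [19].

*Outline of paper.* Section 2 shows that every $k$-cover has a short approximate description. Section 3 gives the algorithm and states the main theorems, and Section 4 contains the analysis. Section 5 proves the lower bound. Section 6 treats the distributions used in the experiments of [17].

## 2. SHORT CODES FOR COVERS

We describe a ball by its effect on the input points, which is much cheaper than describing its center to the same accuracy. The accuracy must vary from point to point. For example, noise does little to push a point that lies between two tangent balls out of both, so such a point needs a more accurate description. We will allow an error that grows with the distance from the point to a subspace close to all the centers.

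Let $m=\lceil C_0\sqrt L/\sigma\rceil$, where $C_0\ge1$ is an absolute constant fixed in Lemma 2, and let $\delta=1/(6md)$. A *code* lists, for each $j=1,\dots,k$:

(a) $m$ indices from $\{1,\dots,n\}$;

(b) at most $25m$ further indices, each with a sign;

(c) $k+1$ integer multiples of $\delta$ in $[-101,101]$.

Indices may repeat. Since $k\le m=O(d^{3/2})$, the number $N$ of codes satisfies $\ln N=O(kmL)$.

A code is decoded as follows. Let $x_j$ be the average of the points named in (a), and let $V$ be the linear span of $x_1,\dots,x_k$. Let $P$ be the orthogonal projection onto $V^\perp$, and put $h(p)=\|Pp\|$. From (b) we form

$$y_j=\frac1m\sum\pm\frac{Pp_i}{h(p_i)}\in V^\perp,$$

omitting terms with $h(p_i)=0$. The first $\dim V$ numbers in (c) are the coordinates of a vector $v_j\in V$, in the orthonormal basis obtained from $x_1,\dots,x_k$ by the Gram–Schmidt process. The last number is called $b_j$. We define

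$$\psi_j(p)=\|p\|^2-2\langle p,v_j+y_j\rangle+b_j,\qquad\Psi(p)=\min_j\psi_j(p),\qquad w(p)=\frac{2h(p)+\nu}{m}.\tag{4}$$

The code is *admissible* if $\|y_j\|\le10/\sqrt m$ for all $j$. Admissibility and the functions in (4) depend on $S$ only through the at most $26km$ points that the code names.

**Lemma 1.** *Suppose that $S\subset B_{0,5}$, and let $B_{c_1,r_1},\dots,B_{c_k,r_k}$ be a $k$-cover. Then some admissible code satisfies*

$$\big|\psi_j(p)-(\|p-c_j\|^2-r_j^2)\big|\le w(p)\qquad\text{for all }p\in S\text{ and all }j.$$

*In particular, $\Psi(p)\le w(p)$ for all $p\in S$.*

*Proof.* The center $c_j$ is the mean of a distribution on $S$. The average of $m$ independent samples from it has expected squared distance at most $25/m$ from $c_j$. So we can choose (a) with $\|x_j-c_j\|\le5/\sqrt m$ for all $j$. This fixes $V$, and $\|Pc_j\|=\|P(c_j-x_j)\|\le5/\sqrt m$.

To choose (b), start with $y_j=0$ and write $e=Pc_j-y_j\in V^\perp$. While some $p\in S$ has $|\langle p,e\rangle|>h(p)/m$, add $\pm Pp/(m\,h(p))$ to $y_j$, using the sign of $\langle p,e\rangle$. Each step lowers $\|e\|^2$ by more than $2/m^2-1/m^2=1/m^2$. Initially $\|e\|^2\le25/m$, so there are at most $25m$ steps. At the end,

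$$\|y_j\|\le\|Pc_j\|+\|e\|\le10/\sqrt m,\qquad 2|\langle p,Pc_j-y_j\rangle|\le2h(p)/m\quad(p\in S).$$

For (c), round the coordinates of $c_j-Pc_j$ and the number $\|c_j\|^2-r_j^2$ to the nearest multiples of $\delta$. On $B_{0,5}$, this adds an error of at most $5\delta\sqrt k+\delta/2\le1/(m\sqrt d)\le\nu/m$. The last claim holds because each point of $S$ lies in one of the balls. □

## 3. THE ALGORITHM

Put $u=\ln N+2L$ and $U=7u+26km$, so that $U=O(kL^{3/2}/\sigma)$.

---

**Algorithm 1** Returns an optimal partition of $S$ into $k$ parts, or reports failure

**Require:** The set $S$ and parameters $k,\sigma$ satisfying (2)

1. **if** $S\not\subset B_{0,5}$ **then** report failure and stop
2. **for** each admissible code with $\Psi(p)\le w(p)$ for all $p\in S$ **do**
3. &emsp; $W\leftarrow\{p\in S:\Psi(p)\ge-2w(p)\}$
4. &emsp; **if** $|W|>U$ **then** report failure and stop
5. &emsp; assign each $p\in S\setminus W$ to a part $T_j$ with $\psi_j(p)<-2w(p)$
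6. &emsp; **for** each of the $k^{|W|}$ assignments of $W$ to the parts **do**
7. &emsp;&emsp; compute $\operatorname{rad}(T_1),\dots,\operatorname{rad}(T_k)$
8. Return the best partition found

---

Step 2 discards codes that visibly leave a point uncovered. Each remaining code decides the part of every point outside $W$, and step 6 tries all possibilities for the rest. In step 7 we use Gärtner's randomized algorithm [13], which computes an exact MEB in $n\,e^{O(\sqrt{d\log d})}$ expected operations.

Our main results are the following.

**Theorem 1.** *Assume (2). With probability at least $1-1/(nd)$, every $k$-cover $B_{c_1,r_1},\dots,B_{c_k,r_k}$ has at most $U=O(kL^{3/2}/\sigma)$ points $p\in S$ such that*

$$\|p-c_j\|^2\ge r_j^2-\nu/m\qquad\text{for all }j.$$

*In particular, with this probability $\mathrm{MEB}(S)$ has an exact core-set of size $O(L^{3/2}/\sigma)$.*

**Theorem 2.** *Assume (2). Algorithm 1 runs in expected time $\exp\big(O(k\log(2k)\,L^{3/2}/\sigma)\big)$ and reports failure with probability at most $1/(nd)$. Whenever it returns a partition, that partition is optimal for $k$-center. The same holds for any objective that is a nondecreasing, polynomial-time computable function of the $k$ radii.*

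The lower bound assumes the randomized ETH. By [15], this hypothesis implies that no bounded-error algorithm decides 3-SAT with at most $\ell$ variables and $\ell$ clauses in time $2^{o(\ell)}$. The bound is in the bit model, with the perturbed coordinates rounded to $d$ binary places.

**Theorem 3.** *Fix rationals $\alpha\in[1/2,1]$ and $\alpha'\in[0,\alpha)$ and an integer $k_0\ge2$. Let $\sigma=d^{-\alpha}$ and $k=\lceil k_0d^{\alpha'}\rceil$. Under the randomized ETH, no algorithm with running time $2^{o(k/(\sigma\sqrt{\log d}))}$ finds an optimal $k$-center partition of $S$ with probability at least $2/3$ for every choice of $n\le d^4$ points $a_i\in B_{0,1}$.*

## 4. ANALYSIS OF THE ALGORITHM

We must show that $W$ is small for every code that passes step 2. The key fact is that a noisy point is nearly as likely to be clearly uncovered as it is to be undecided. We prove this by stretching space away from $V$, which moves a point away from all $k$ centers at once.

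**Lemma 2.** *Let $C_0$ be a sufficiently large absolute constant. Fix a subspace $V$ of dimension at most $k$, vectors $v_j\in V$, vectors $y_j\in V^\perp$ with $\|y_j\|\le10/\sqrt m$, and numbers $b_j$. Let $p=a+\sigma g$, with $a\in B_{0,1}$ and $g$ standard Gaussian. Then*

$$\Pr[\Psi(p)\ge-2w(p)]\le2\Pr[\Psi(p)>w(p)]+1/n.$$

*Proof.* Put $d'=\dim V^\perp\ge d/2$, $b=Pa/\sigma$ and $H=\|Pa\|+\nu$. For a small absolute constant $c_0\le1$, define

$$\tau=\frac{c_0\sigma}{H\sqrt L}=\frac{c_0}{(\|b\|+\sqrt d)\sqrt L},\qquad F(p)=p+\tau Pp.$$

*A typical set.* Let $G$ be the set of points $p=a+\sigma g\in B_{0,5}$ such that $Pg$ and $b$ satisfy (3) and $h(p)\ge\beta H$. Here $\beta\le4/9$ is a small absolute constant. We claim that $\Pr[p\notin G]\le7e^{-3L}\le1/n$.

Only the condition on $h$ needs an argument. If $\|Pa\|\ge8\nu$, then (3) gives $h(p)\ge\|Pa\|-4\nu\ge4H/9$. Otherwise $H<9\nu$. The density of $Pp$ on $V^\perp$ is at most $(2\pi\sigma^2)^{-d'/2}$, and a ball of radius $t$ there has volume at most $(2\pi et^2/d')^{d'/2}$. For small $\beta$ we obtain

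$$\Pr[h(p)<9\beta\nu]\le(162e\beta^2)^{d/4}\le e^{-3L},$$

which proves the claim.

*The stretch loses little probability.* The map $F$ has Jacobian $(1+\tau)^{d'}$ and replaces $g$ by $g+\tau(Pg+b)$. Let $\varphi$ be the density of $p$. Using $\ln(1+\tau)\ge\tau-\tau^2/2$, we get for $p\in G$

$$\begin{aligned}\ln\frac{(1+\tau)^{d'}\varphi(F(p))}{\varphi(p)}&\ge-\tau(\|Pg\|^2-d')-\tau\langle Pg,b\rangle-\frac{\tau^2}2\big(d'+\|Pg+b\|^2\big)\\&\ge-10c_0-3c_0-9c_0^2.\end{aligned}$$

We take $c_0=1/20$, so that this is at least $-\ln2$. A change of variables gives

$$\Pr[p\in A]\le2\Pr[p\in F(A)]\qquad\text{for every measurable }A\subseteq G.\tag{5}$$

*The stretch raises every $\psi_j$.* Let $p\in G$ and $h=h(p)$. If $C_0\ge400/\beta^2$, then $h\ge\beta\nu\ge\beta\sqrt\sigma\ge20/\sqrt m\ge2\|y_j\|$. Since $v_j$ is orthogonal to $Pp$,

$$\psi_j(F(p))-\psi_j(p)=(2\tau+\tau^2)h^2-2\tau\langle Pp,y_j\rangle\ge\tau h^2\ge\tau\beta Hh\ge\frac{c_0\beta C_0h}{m}.$$

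We also have $w(p)\le(2+1/\beta)h/m$ and $h(F(p))\le2h$. For large $C_0$ it follows that

$$\Psi(F(p))\ge\Psi(p)+10w(p),\qquad w(F(p))\le2w(p)\qquad(p\in G).\tag{6}$$

Thus $F$ maps $A=G\cap\{\Psi\ge-2w\}$ into $\{\Psi>w\}$, and (5) completes the proof. □

We next apply this estimate to all codes at once.

**Lemma 3.** *With probability at least $1-e^{-2L}$, every code that passes step 2 has $|W|\le U$.*

*Proof.* Fix a code and condition on the points it names. We may assume that it is admissible. The functions $\Psi$ and $w$ are now fixed, and the other points remain independent. Let $\mu$ be the expected number of these other points with $\Psi(p)>w(p)$.

If $\mu\ge u$, the code passes step 2 with probability at most $e^{-\mu}\le e^{-u}$.

If $\mu<u$, let $Z$ count the unnamed points with $\Psi(p)\ge-2w(p)$. It is a sum of independent indicators, and $\mathbb EZ\le2u+1\le3u$ by Lemma 2. Hence

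$$\Pr[Z>7u]\le e^{-7u}\,\mathbb Ee^Z\le e^{-7u+3(e-1)u}\le e^{-u}.$$

Since $|W|\le Z+26km$, in both cases the code violates the claim with probability at most $e^{-u}$. A union bound gives $Ne^{-u}=e^{-2L}$. □

*Proof of Theorem 1.* Except with probability $2ne^{-3L}+e^{-2L}\le1/(nd)$, we have $S\subset B_{0,5}$ and the conclusion of Lemma 3. Given a $k$-cover, take the code supplied by Lemma 1. It passes step 2. A point as in the theorem has $\Psi(p)\ge-\nu/m-w(p)\ge-2w(p)$, so it belongs to $W$, and $|W|\le U$. For the last claim, take $k=1$ and the boundary points of $\mathrm{MEB}(S)$. □

*Proof of Theorem 2.* The failure probability was bounded in the previous proof. Suppose that no failure is reported. Let $B_1,\dots,B_k$ be the minimum enclosing balls of the parts of an optimal partition. For an empty part, use a ball of radius zero at a point of $S$. These balls form a $k$-cover, and the code from Lemma 1 passes step 2.

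If step 5 assigns $p$ to $T_j$ for this code, then $\|p-c_j\|^2-r_j^2\le\psi_j(p)+w(p)<0$, so $p\in B_j$. One of the assignments in step 6 sends every point of $W$ to a ball containing it. The resulting partition has $T_j\subset B_j$ for all $j$, so it is optimal.

The algorithm examines at most $Nk^U$ partitions. Since $\sqrt d\le1/\sigma$, each takes expected time $e^{O(L^{3/2}/\sigma)}$. This gives the stated bound. □

*Remark 1:* The $k$-center bound also holds in the bit model of Theorem 3, for $d$ above an absolute constant. On $G$, rounding $p$ or $F(p)$ changes $\Psi$ and $w$ by $2^{-\Omega(d)}$, whereas $w\ge\nu/m=\Omega(d^{-2})$. By (6), Lemmas 2 and 3 therefore hold for rounded points, even with the thresholds $-2w$ and $w$ replaced by $-3w$ and $2w$. So we may evaluate $\psi_j$ and $w$ to within $\nu/(10m)$, using the threshold $3w/2$ in step 2. For rational points, step 7 is a convex quadratic program and is solvable exactly in polynomial time [16].

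*Remark 2:* For $k=1$, an exact core-set of size at most $U$ can be found with high probability in time $\tilde O(n/\sigma^2)$. This is $\tilde O(nd)$ when $\nu$ is constant. We filter out interior points, in the spirit of [3].

Put $\zeta=\nu/(30m)$ and let $\mathrm{MEB}(S)=B_{c,r}$, where $r\le5$. The algorithm of [4], repeated $O(L)$ times, finds a $(1+\epsilon)$-approximate enclosing ball $B_{c',r'}$ in time $\tilde O(nd+n\sqrt{d/\epsilon})$. We take $\epsilon=\zeta^2/75$ and $r'=\max_{p\in S}\|p-c'\|$. Lemma 4 of [17] gives $\|c'-c\|\le r\sqrt{\epsilon(2+\epsilon)}\le\zeta$. Keep the points with $\|p-c'\|\ge r'-2\zeta$. They include all boundary points of $B_{c,r}$. Each has $\|p-c\|\ge r-3\zeta$, hence $\|p-c\|^2\ge r^2-30\zeta$, so Theorem 1 bounds their number.

## 5. THE LOWER BOUND

We first encode a formula of size about $kM$ in a $k$-center instance with a gap of order $1/M$. We then show that, once the points are replicated, noise adds almost the same amount to the squared radius of every cluster.

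**Lemma 4.** *Let $k\ge2$, $M\ge1$ and $\theta=1/(4M)$. Given a 3-SAT formula with at most $\lfloor k/2\rfloor M$ variables and at most $\lfloor k/2\rfloor M$ clauses, one can construct a family $A$ of at most $6kM$ points in $B_{0,4}\subset\mathbb R^{k+3M}$ with the following properties.*

*(i) If the formula is satisfiable, then $A$ has a partition into $k$ parts of squared radius at most $4-\theta$.*

*(ii) Any partition into $k$ parts of squared radius less than $4-0.97\theta$ yields a satisfying assignment.*

*Proof.* We work in $\mathbb R^k\oplus\mathbb R^{2M}\oplus\mathbb R^M$, and $e_1,\dots,e_k$ is the standard basis of the first summand. Give each clause a *label* $j\le\lfloor k/2\rfloor$ and each variable a label $j>\lfloor k/2\rfloor$, using each of the $k$ labels at most $M$ times. Clauses with the same label receive mutually orthogonal coordinate planes of $\mathbb R^{2M}$. Variables with the same label receive distinct coordinate axes of $\mathbb R^M$.

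We may assume that each clause has exactly three occurrences of literals. An occurrence $o$ has two labels: $j(o,1)$ from its clause and $j(o,2)$ from its variable. It also has two unit vectors. The vectors $v(o,1)$ for the three occurrences of a clause lie in that clause's plane and sum to zero. The vector $v(o,2)$ lies on the axis of the variable and has the sign of the literal. Define

$$q_o=e_{j(o,1)}+e_{j(o,2)}+v(o,1)+v(o,2).$$

For $t\in\{1,2\}$ and $j=j(o,t)$, we can write

$$q_o=2e_j+v(o,t)+z(o,t),\qquad z(o,t)=e_{j(o,3-t)}-e_j+v(o,3-t).$$

Here $\|z(o,t)\|=\sqrt3$ and $\|q_o-2e_j\|=2$. Put $R=\sqrt{4-2\theta}\ge\sqrt{3.5}$. The *anchors* of label $j$ are the point $(2+R)e_j$ and the points

$$2e_j-\frac R{\sqrt3}\,z(o,t)\qquad\text{with }j(o,t)=j.$$

The family $A$ consists of all the points $q_o$ and all the anchors.

(i) Fix a satisfying assignment and select one true occurrence in each clause. Put each selected $q_o$ in part $j(o,2)$, every other $q_o$ in part $j(o,1)$, and each anchor in the part of its label.

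We use centers $2e_j+y_j$. For a clause label, $y_j=-2\theta\sum v(o,1)$, summed over the selected occurrences of its clauses. For a variable label, $y_j$ has coordinate $\theta$ on the axes of its true variables and $-\theta$ on those of its false variables. In both cases $\|y_j\|^2\le4M\theta^2=\theta$.

The vector $y_j$ is orthogonal to $e_j$ and to every $z(o,t)$ with $j(o,t)=j$. So each anchor has squared distance at most $R^2+\theta=4-\theta$ from its center. If $q_o$ is in part $j=j(o,t)$, then $\langle y_j,v(o,t)\rangle=\theta$, and its squared distance is at most $4-2\theta+\theta$.

(ii) Every part has diameter less than $4$. An anchor of label $j$ has $e_j$-coordinate at least $3$, and its other coordinates in $\mathbb R^k$ are nonpositive. Anchors of different labels are thus at distance at least $\sqrt{18}>4$. There are $k$ labels and $k$ parts, so we can number the parts so that part $j$ contains all anchors of label $j$. If $j$ is not a label of $o$, then $\|q_o-(2+R)e_j\|^2=4+(2+R)^2>16$. Hence $q_o$ lies in part $j(o,1)$ or part $j(o,2)$. In the second case we call $o$ *claimed*.

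Suppose that some clause has no claimed occurrence, or that two opposite occurrences of a variable are both claimed. Then, for $t=1$ or $t=2$ respectively, some part $j$ contains points $q_o$, $o\in Z$, with $j(o,t)=j$ and $\sum_{o\in Z}v(o,t)=0$. Put $\omega=\sqrt3/(R+\sqrt3)<0.485$. Give weight $(1-\omega)/|Z|$ to each of these points and weight $\omega/|Z|$ to each corresponding anchor. The terms $z(o,t)$ cancel, so the mean is $2e_j$. By (1), the squared radius of the part is at least

$$4(1-\omega)+R^2\omega=4-2\theta\omega>4-0.97\theta,$$

a contradiction. So the claimed literals are consistent and satisfy every clause. □

**Lemma 5.** *Let $A$ be a family of points in $B_{0,1}$ with optimal $k$-center radius $r^*$, and let $D=\lceil1/\sigma\rceil$. Form $S$ by perturbing and rounding $kD$ copies of each point of $A$, and assume (2). With probability $1-o(1)$ as $d\to\infty$, any optimal partition of $S$ yields a partition of $A$ whose squared radii are at most $r^{*2}+41\sigma\sqrt L$.*

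*Proof.* Put $E=20\sigma\sqrt L$. Apply (3) to $(g_i-g_l)/\sqrt2$ and $a_i-a_l$ for all pairs $i\ne l$. With probability $1-o(1)$, and allowing for rounding,

$$\big|\,\|p_i-p_l\|^2-\|a_i-a_l\|^2-2\nu^2\,\big|\le2E\qquad(i\ne l).\tag{7}$$

By (1), an optimal partition of $A$ gives a partition of $S$ with squared radii at most $r^{*2}+\nu^2+E$.

Now take an optimal partition $T_1,\dots,T_k$ of $S$. Assign each point of $A$ to a part containing at least $D$ of its copies, and let $A_j$ be the family assigned to $T_j$. If $A_j$ is nonempty, take a maximizer in (1) for $A_j$ and split each weight evenly among $D$ copies in $T_j$. The squares of the new weights sum to at most $1/D\le\sigma$. By (1) and (7),

$$\operatorname{rad}(T_j)^2\ge\operatorname{rad}(A_j)^2+\nu^2(1-\sigma)-E.$$

Therefore $\operatorname{rad}(A_j)^2\le r^{*2}+2E+\sigma$. □

*Proof of Theorem 3.* Put $M=\lfloor c/(\sigma\sqrt{\ln d})\rfloor$ for a small absolute constant $c$. Given a formula with at most $\ell$ variables and $\ell$ clauses, where $\ell$ is large, take the least $d$ with $\lfloor k/2\rfloor M\ge\ell$. Then $d$ is polynomial in $\ell$ and $k/(\sigma\sqrt{\ln d})=O(\ell)$. Also $k\le1/(2\sigma)\le d/2$ and $M\le d/6$, so $k+3M\le d$.

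Scale the family of Lemma 4 by $1/4$, embed it in $\mathbb R^d$, and form $S$ as in Lemma 5. We have $n\le6k^2MD\le d^4$ and $L\le5\ln d$, so (2) holds. The rounded set $S$ can be sampled in polynomial time, up to total variation distance $o(1)$. For small $c$ we have $41\sigma\sqrt L<0.03\theta/16$.

Run the supposed algorithm on $S$, extract an assignment by Lemmas 5 and 4, and check it. If the formula is satisfiable, this succeeds with probability at least $2/3-o(1)$. The total time is $2^{o(\ell)}$, contradicting the hypothesis. □

*Remark 3:* The noise is necessary for Theorem 2. Without it, Lemma 4 with $M=\lfloor d/6\rfloor$ rules out time $2^{o(kd)}$ under the same hypothesis.

*Remark 4:* For $k=1$, Theorem 1 is optimal up to logarithmic factors unconditionally. Take $M$ as in the last proof, and perturb $M$ orthonormal vectors. By (1) and (7), with probability $1-o(1)$ any $t$ of the points have squared radius within $E$ of $(1+\nu^2)(1-1/t)$. Since $2E<1/M$, an exact core-set has more than $M/2$ points.

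## 6. CORE-SETS FOR THE EXPERIMENTAL DISTRIBUTIONS

The experiments in [17] use points with independent coordinates. After centering and scaling, the fourth moment $\kappa$ of a coordinate is $1$ for cube vertices, $9/5$ for the solid cube, $3$ for the normal distribution, and $4$ for the Poisson distribution with parameter $1$. We show that this number determines the core-set size to first order.

By the *farthest-point algorithm* we mean the loop of [6; 8; 17], started from $X=\{p_1\}$ and with exact subproblems. It adds the point farthest from the center of $\mathrm{MEB}(X)$, breaking ties by index, until $X$ is an $\epsilon$-core-set.

**Theorem 4.** *Let $\xi$ be a fixed random variable with mean $0$, variance $1$ and fourth moment $\kappa$, such that $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. Let $S$ consist of $n$ points whose coordinates are independent copies of $\xi$, where $d\le n\le d^{O(1)}$. Let $\epsilon=\epsilon(d)\ge0$ tend to $0$. If $\kappa=1$, assume also that $\epsilon\ge d^{-1+\Omega(1)}$. Put*

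$$\epsilon_0=\sqrt{\frac{\kappa-1}{8d\ln(n/\sqrt d)}},\qquad s=\frac1{\epsilon+\epsilon_0}.$$

*With probability $1-o(1)$ as $d\to\infty$, both the smallest $\epsilon$-core-set and the output of the farthest-point algorithm have size $(1+o(1))s$.*

For $n=5000$ normal points with $d=500$ and $\epsilon=0.001$, this asymptotic formula gives $s\approx94$. The size reported in [17] is $75$, and the worst-case bound is $501$.

Note that $s\to\infty$ and $s\le d^{1-\Omega(1)}$. We rescale the points to $q_i=p_i/\sqrt d$ and put $x_i=\|q_i\|^2-1$. Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be these numbers in sorted order, and let $\Delta(j)=\sum_{i\le j}(x_{(i)}-x_{(j)})$.

**Lemma 6.** *With probability $1-o(1)$, the following hold.*

*(a) $\max_i|x_i|=O(\sqrt{\log d/d})$ and $s\max_i|x_i|=O(\log d)$.*

*(b) $\Delta(j)=2j\epsilon_0+o(1)$, uniformly for $1\le j\le2s$.*

*(c) The Gram matrix of any set of at most $4s$ of the $q_i$ is within $\eta=d^{-\Omega(1)}$ of the identity in operator norm.*

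*Proof.* If $\kappa=1$, then all $x_i$ vanish and (a) and (b) are trivial. Otherwise $z_i=x_i\sqrt{d/(\kappa-1)}$ is a standardized sum of $d$ independent, identically distributed variables with all moments finite. Let $Q$ be the standard normal tail function. By the moderate deviation theorem [21], $\Pr[\pm z_i>t]=(1+o(1))Q(t)$ uniformly for $0\le t\le C\sqrt{\ln d}$, for any fixed $C$. For large $C$, this gives $\max|z_i|\le C\sqrt{\ln d}$. Since $s\le1/\epsilon_0$, (a) follows.

Fix $\rho>0$ and define $t$ by $nQ(t)=\rho/\epsilon_0$. Then $t\sim\sqrt{2\ln(n/\sqrt d)}$, and $(1+o(1))\rho/\epsilon_0$ of the $z_i$ exceed $t$. The variable $(\min\{z_i,C\sqrt{\ln d}\}-t)_+$ has mean $(1+o(1))Q(t)/t$ and second moment $O(Q(t)/t^2)$. By Chebyshev's inequality,

$$\sqrt{\frac{\kappa-1}d}\sum_i(z_i-t)_+=(1+o(1))\sqrt{\frac{\kappa-1}d}\,\frac\rho{\epsilon_0t}=2\rho+o(1).$$

Now $\Delta(j)=\sum_i(x_i-x_{(j)})_+$ is at most the left side when $z_{(j)}>t$, and at least the left side otherwise. Applying this to an arbitrarily fine finite grid of values $\rho\in(0,3]$ proves (b).

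By Lemma 3.5 of [1], the linear forms $\langle p_i,y\rangle$ with $\|y\|=1$ are uniformly sub-exponential. For independent vectors with this property that satisfy (a), Theorem 3.3 of [1] bounds the deviation in (c) by $O(\sqrt{s/d}\,\log(nd))+O(\sqrt{\log d/d})$, with probability $1-o(1)$. □

*Proof of Theorem 4.* We identify points with their indices and work on the event of Lemma 6. Let $X$ be any set of $t\le2s$ points, with $\mathrm{MEB}(X)=B_{c,r}$. Let $\lambda$ be a maximizer in (1), with support $J\subseteq X$. Put

$$f_i=x_i-2\langle q_i,c\rangle,\qquad f^*=r^2-1-\|c\|^2.$$

Then $\|q_i-c\|^2-r^2=f_i-f^*$, so $f_i=f^*$ on $J$ and $f_i\le f^*$ on $X$. By (c), every set $I$ of at most $2s$ indices satisfies

$$\Big|\sum_{i\in I}f_i-\sum_{i\in I}x_i+2\sum_{i\in I}\lambda_i\Big|\le2\eta\|\lambda\|\sqrt{|I|}.\tag{8}$$

Taking $I=X$ gives $tf^*\ge\sum_{i\in X}x_i-2-2\eta\|\lambda\|\sqrt t$. On the other hand, $f^*=\sum\lambda_if_i\le\max|x_i|-2(1-\eta)\|\lambda\|^2$. Comparing the two and using (a) and (c), we obtain

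$$\|\lambda\|^2,\ \|c\|^2=O\Big(\frac{\log d}t\Big),\qquad tf^*\ge\sum_{i\in X}x_i-2-o(1).\tag{9}$$

Fix $\gamma\in(0,1/2)$.

*Lower bound.* Suppose that $X$ is an $\epsilon$-core-set with $t\le(1-\gamma)s$. Since $r^2\le1+\max|x_i|$, we have $f_i-f^*\le(2+o(1))\epsilon$ for all $i$. Let $j=|J|$ and $l=\lceil\gamma s/2\rceil$, and let $I$ consist of the $l$ indices outside $J$ with the largest $x_i$. Apply (8) to $J$ and to $I$, and use (9). This gives

$$jf^*=\sum_{i\in J}x_i-2+o(1),\qquad j\max_{i\in I}f_i\ge jx_{(j+l)}-o(1).$$

Subtracting, we get $(2+o(1))j\epsilon\ge2-\Delta(j+l)-o(1)$. By (b), this implies $(j+l)(\epsilon+\epsilon_0)\ge1-o(1)$, which contradicts $j+l\le(1-\gamma/2)s+1$.

*Upper bound.* Put $t=\lceil(1+\gamma)s\rceil$. Define $X_1\subset\dots\subset X_t$ by always adding the farthest point not yet chosen, and let $c_l$ be the center of $\mathrm{MEB}(X_l)$. This process agrees with the algorithm until the algorithm stops. It suffices to show that $X_t$ is an $\epsilon$-core-set.

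For $i\ne1$, run the same process with point $i$ deleted. Its centers are independent of $q_i$, and they equal $c_l$ as long as $i\notin X_l$. Sub-exponential tails, a union bound over $i$ and $l$, and (9) show that with probability $1-o(1)$,

$$2|\langle q_i,c_l\rangle|\le\zeta_l:=\frac{\ln^2d}{\sqrt{ld}}\qquad\text{for all }l\le t\text{ and }i\notin X_l.$$

Thus the point added to $X_l$ has $x$-value within $2\zeta_l$ of the largest $x$-value outside $X_l$. Since $\sum_{l\le t}\zeta_l=o(1)$ and $x_1\ge x_{(1)}-o(1)$,

$$\sum_{i\in X_t}x_i\ge\sum_{i\le t}x_{(i)}-o(1).\tag{10}$$

Let $t'=t-\lceil t/\ln d\rceil$. One of the last $t'$ points added has $x$-value at most $x_{(t')}$. It was added at a step $l\ge t/\ln d$, where $\zeta_l=o(1/t)$. So every $i\notin X_t$ has $x_i\le x_{(t')}+o(1/t)$. By (b), we also have $t'(x_{(t')}-x_{(t)})\le\Delta(t)-\Delta(t')=o(1)$. Hence, for the ball of $X_t$, every $i\notin X_t$ has $tf_i\le tx_{(t)}+o(1)$. Combining this with (9), (10) and (b), we find

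$$t(f_i-f^*)\le2-\Delta(t)+o(1)=2-2t\epsilon_0+o(1)\le2t\epsilon-2\gamma+o(1).$$

Finally, $r^2\ge1+f^*\ge1-o(1)$ by (9), and $t\epsilon\le2$. So $f_i-f^*\le2\epsilon r^2$ for large $d$, and $X_t$ is an $\epsilon$-core-set. As $\gamma$ was arbitrary, the theorem follows. □

## 7. OPEN PROBLEMS

(1) Algorithm 1 enumerates codes and is not meant to be practical. Can a branching algorithm like that of [8] solve the exact problem in time $k^{O(k\sqrt{\log n}/\sigma)}\operatorname{poly}(n,d)$?

(2) What is the smoothed complexity when $k$ is much larger than $1/\sigma$, or when the noise is not Gaussian? For $k\ge d$ the centers can span the whole space, and the stretch in Lemma 2 is no longer available.

(3) Does the farthest-point algorithm with $\epsilon=0$ stop after $\tilde O(1/\sigma)$ iterations, with high probability, on every perturbed input? Theorem 1 shows that a core-set of this size exists, but Theorem 4 bounds the iterations only for independent, identically distributed coordinates.
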